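# Minimax Limits of Robust Estimation of Heterogeneous Treatment Effects under Conditionally Independent, Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust learners of heterogeneous treatment effects can exploit the assumption that the error is independent of the treatment given the covariates. We determine how much this assumption delivers when the propensity score is unknown. The covariates are uniform on $[0,1]^d$, and the propensity score, baseline mean and treatment effect have Hölder smoothness $\alpha$, $\beta$ and $\gamma$. The errors have conditional mean zero and a bounded conditional moment of order $q\in[1,2]$. Their law may otherwise vary freely with the covariates. We find the pointwise minimax risk up to constants, apart from a logarithmic gap in one boundary case.

For every $q<2$, the oracle rate is attainable if and only if $\alpha\ge d\gamma/(2\gamma+d)$, even when the baseline is known. For $q=2$, only $\alpha+\beta$ has to reach this threshold. When $\alpha$ is below the threshold, there is a critical moment $q_*=1+\alpha/(\alpha+d)$. For $q<q_*$, a known baseline gives the same rate as an arbitrary bounded one. The gain is logarithmic at $q_*$ and polynomial above it. The lower bound uses a cascade of confounders that moves a treatment effect progressively farther into the tails of the outcome.

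## 1. Introduction

Choosing a therapy for an individual patient requires the treatment effect $\tau_0(x)$ as a function of the patient's characteristics $x$. Estimating this function from health records raises two difficulties at once: the treatment assignment mechanism is unknown, and the outcomes contain outliers.

Each difficulty has its own remedy. For outliers, Li, Wang and Tu [1] placed the modified covariate method [2], the R-learner [3] and several other learners in one family of score equations. They showed that least absolute deviation (LAD) loss can replace squared loss if the error is independent of the treatment given the covariates. Related location-shift assumptions appear in G-estimation [4] and in the analysis of heavy-tailed experiments [5]. For one covariate and a $\gamma$ times differentiable effect, Theorem 2 of [1] gives the oracle rate $n^{-\gamma/(2\gamma+1)}$ without requiring a variance. That theorem treats the propensity score as known, whereas the accompanying algorithm estimates it.

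For an unknown propensity score, the remedy is to model the outcome mean as well, so that the two nuisance errors multiply. Kennedy, Balakrishnan, Robins and Wasserman [6] derived the resulting minimax rate under conditions on the covariate density. It depends on the two nuisance smoothness indices only through their sum. Hou and Li [7] established this rate for uniform covariates and also studied rough designs, and Liu and Neykov [8] treated global losses. These results concern outcomes with bounded variance or lighter tails. Qiu et al. [9] combine an orthogonal score with infinite variance, but they assume conditionally symmetric errors.

In this research, we ask how far the two remedies can be combined under the conditional independence assumption of [1], which allows skewed errors whose law depends on $x$. For uniform covariates and a bounded $q$th conditional moment, we prove a lower bound for all estimators and construct an estimator that attains it, up to a logarithm in one boundary case. For $d\le2$, the same rates hold with an unknown covariate density bounded above and below.

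Two consequences stand out. For $q<2$, no knowledge of the baseline lowers the propensity smoothness needed for the oracle rate. For $q$ below an explicit critical value, such knowledge does not improve the rate at all. At $q=2$ we recover the rate of [6, 7] within the location-shift model. To our knowledge, the minimax rates for $q<2$ and the critical moment are new.

## 2. Proposed Methods

### 2.1 Models and Assumptions

We observe $n$ independent copies of $Z=(X,T,Y)$, with $X\in[0,1]^d$, $T\in\{\pm1\}$ and

$$
Y=b_0(X)+\frac T2\tau_0(X)+\varepsilon. \tag{1}
$$

Write $p(x)=P(T=1\mid X=x)$, $u=2p-1$ and $\mu(x)=E(Y\mid X=x)$. Under ignorability, $\tau_0$ is the conditional average treatment effect.

Let $\mathcal H(s)$ be the unit Hölder ball. Its members have all partial derivatives of order at most $k=\lceil s\rceil-1$ bounded by one, and those of order $k$ are Hölder with exponent $s-k$ and constant one. The model $\mathcal P$ consists of the laws satisfying (1) and the following conditions.

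- **C1.** $X$ is uniform on $[0,1]^d$.
- **C2.** $p\in\mathcal H(\alpha)$ and $1/4\le p\le3/4$, where $0<\alpha<\infty$.
- **C3.** $b_0\in\mathcal H(\beta)$, where $0<\beta\le\infty$. By $\beta=\infty$ we mean that the baseline is known, and we take $b_0=0$.
- **C4.** $\tau_0\in\mathcal H(\gamma)$, where $0<\gamma\le\infty$. By $\gamma=\infty$ we mean that $\tau_0$ is a constant in $[-1,1]$.
- **C5.** $\varepsilon$ is independent of $T$ given $X$, $E(\varepsilon\mid X)=0$ and $E(|\varepsilon|^q\mid X)\le1$, where $1\le q\le2$.

With $q=1$, C5 is a uniform version of Assumption 3 of [1]. For a fixed $x_0\in[0,1]^d$, we study

$$
\mathcal R_n=\inf_{\hat\tau}\sup_{P\in\mathcal P}E_P|\hat\tau-\tau_0(x_0)|.
$$

We also consider a relaxation of C1.

- **C1′.** $X$ has an unknown density $\pi$ with $1/2\le\pi\le2$.

### 2.2 A Family of Truncated Score Equations

Put $V=b_0(X)+\varepsilon$. For a candidate effect $\tau$, let $D=\tau_0-\tau$. Conditional independence gives, for every bounded $\psi$,

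$$
E\Big[\{T-u(X)\}\,\psi\big(Y-\tfrac T2\tau(X)\big)\Bigm|X\Big]
=2p(1-p)\,E\big[\psi(V+\tfrac D2)-\psi(V-\tfrac D2)\bigm|X\big]. \tag{2}
$$

The right side vanishes at $\tau=\tau_0$. This is the mechanism behind the robust learners of [1], with $\psi$ the sign function for LAD.

We fix a smooth odd $\psi$ with $\psi(y)=y$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi$ constant on $[2,\infty)$. As in adaptive Huber regression [10], we use $\psi_M(y)=M\psi(y/M)$ with a variable level $M$.

Suppose that $\tau_0$ is fitted in a window of side $h$, and that $u$ is estimated at a resolution $\ell\le n^{-1/d}$. Appendix A.3 bounds the error, apart from the approximation of $\tau_0$, by a multiple of

$$
\ell^{\alpha+\beta}+\ell^\alpha M^{1-q}+\frac{M^{1-q/2}}{n\sqrt{h^d\ell^d}}. \tag{3}
$$

The middle term is the cost of robustness. Although $E(V\mid X)$ is smooth, $E\{\psi_M(V)\mid X\}$ need not be.

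To state the rates, put

$$
A=2+\frac d\gamma,\qquad \alpha_*=\frac dA,\qquad q_*=1+\frac{\alpha}{\alpha+d},\qquad \zeta=\frac{2-q}{q-1},
$$

$$
e_0=\frac{2}{A+d/\alpha},\qquad e_1=\frac{1+\zeta\alpha/d}{A+\zeta},\qquad e_2=\frac{2}{A+(d+\zeta\beta)/(\alpha+\beta)}.
$$

Expressions with an infinite smoothness index are read as limits. Define $r_n$ as follows.

| Case | Range | $r_n$ |
|---|---|---|
| I | $\alpha\ge\alpha_*$ | $n^{-1/A}$, the oracle rate |
| II | $\alpha<\alpha_*$, $q<q_*$ | $n^{-e_0}$ |
| III | $\alpha<\alpha_*$, $q=q_*$ | $\{n^2(\log n)^{2+d/\alpha}\}^{-1/(A+d/\alpha)}$ |
| IV | $\alpha<\alpha_*$, $q>q_*$ | $n^{-\min(e_1,e_2)}$ |

Cases I, II and IV come from optimizing (3). In Case III, a whole curve of pairs $(\ell,M)$ gives the same bound, and averaging along it gains a logarithm.

### 2.3 An Estimation Algorithm

The estimator uses undersmoothing and sample splitting in the manner of [6, 11, 12]. Property 1 in Appendix A.1 shows that smoothness beyond $\alpha_*$ does not affect $r_n$. We therefore first replace $\alpha$ and $\beta$ by their minima with $\alpha_*$.

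**Step 1: Localization.** Take a cube $\mathcal X_h\subset[0,1]^d$ of side $h=r_n^{1/\gamma}$ that contains $x_0$. Let $k_\gamma=\lceil\gamma\rceil-1$, with $k_\infty=0$. Let $B(x)$ be a basis of the polynomials of degree at most $k_\gamma$, orthonormal for $h^{-d}dx$ on $\mathcal X_h$. Let $\Theta$ be a closed ball of fixed radius that contains the coefficients of the Taylor polynomial at $x_0$ of every effect allowed by C4.

**Step 2: Tuning.** With $M^\circ$ a large constant and $\epsilon_0>0$ a small constant, choose $(J,\ell,M)$ from the table.

| Case | $J$ | $\ell$ | $M$ |
|---|---|---|---|
| I | $1$ | $n^{-1/d}$ | $M^\circ$ |
| II | $1$ | $r_n^{1/\alpha}$ | $M^\circ$ |
| III | $\lceil\epsilon_0\log_2n\rceil$ | $(Jr_n)^{1/\alpha}$ | $M^\circ$ |
| IV | $1$ | $\min\{n^{-1/d},r_n^{1/(\alpha+\beta)}\}$ | $(\ell^\alpha/r_n)^{1/(q-1)}$ |

Then reduce $\ell$ by a factor less than two so that $h/\ell$ is a power of two. For $0\le j<J$, set $\ell_j=2^j\ell$ and $M_j=2^{(d+\alpha)j}M$.

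**Step 3: Projection.** Partition $\mathcal X_h$ into cells of side $\ell_j$. Let $\Pi_j(x,x')$ be the kernel of the $L_2(dx)$ projection onto cellwise polynomials of degree at most $k$, extended by zero outside $\mathcal X_h$. Take $k=\lceil\alpha_*\rceil+k_\gamma$ under C1 and $k=0$ under C1′. Write $B_j=\Pi_jB$.

**Step 4: Optimization.** With $N=\lfloor n/2\rfloor$, form $S=J^{-1}\sum_jS_j$, where

$$
S_j(\vartheta)=\frac1{N^2h^d}\sum_{i=1}^N\sum_{i'=N+1}^{2N}\Pi_j(X_i,X_{i'})(T_i-T_{i'})\,B_j(X_i)\,\psi_{M_j}\Big(Y_i-\frac{T_i}2B(X_i)^\top\vartheta\Big).
$$

Let $\hat\vartheta$ be a measurable minimizer of $|S(\vartheta)|$ over $\Theta$. The output is $\hat\tau(x_0)=B(x_0)^\top\hat\vartheta$.

## 3. Minimax Properties

Constants in this section depend only on $(d,\alpha,\beta,\gamma,q)$, and the bounds hold for all sufficiently large $n$.

**Theorem 1.** *Assume C1–C5. Then $\mathcal R_n\ge c\,r_n$, except possibly in Case III with integer $\alpha$. In that case, the bound holds with $(\log n)^{2+d/\alpha}$ replaced by $(\log n)^{2+2d/\alpha}$ in $r_n$. The bounds for $\beta=\infty$ also hold if the restriction $b_0=0$ is replaced by $\mu=0$.*

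**Theorem 2.** *Under C1–C5, the estimator of Section 2.3 satisfies*

$$
\sup_{P\in\mathcal P}E_P|\hat\tau(x_0)-\tau_0(x_0)|\le Cr_n.
$$

*C1 can be replaced by C1′ if $\min\{\max(\alpha,\beta),\alpha_*\}\le1$, and in particular if $d\le2$.*

**Corollary 1.** *Assume C1–C5.*

*(a) If $q<2$, then for every $\beta\in(0,\infty]$, $\mathcal R_n\asymp n^{-1/A}$ if and only if $\alpha\ge\alpha_*$. If $q=2$, the corresponding condition is $\alpha+\beta\ge\alpha_*$.*

*(b) Suppose $\alpha<\alpha_*$. Let $\mathcal R_n^0$ be the minimax risk when C3 is relaxed to allow every measurable $b_0$ with $|b_0|\le1$. Then $\mathcal R_n^0\asymp n^{-e_0}$ for all $q\in[1,2]$. For every $\beta\in(0,\infty]$, the ratio $\mathcal R_n/\mathcal R_n^0$ stays bounded away from zero if $q<q_*$, decays logarithmically if $q=q_*$, and decays polynomially if $q>q_*$.*

*Remark 1.* Take $d=1$ and $q<2$. With an unknown propensity score, the rate in Theorem 2 of [1] can be attained uniformly exactly when $\alpha\ge\gamma/(2\gamma+1)$. Below this threshold, no choice of loss, weights or nuisance estimators attains it, even if the augmentation function $\mu$ is supplied exactly.

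*Remark 2.* The value of $q_*$ can be read from the construction. Correlated fine-scale fluctuations of the propensity score and the error law can imitate a treatment effect. To keep the error mean at zero, some mass must be moved in the tails. That mass is then associated with treatment and could be detected. A second, coarser fluctuation cancels the association by moving less mass farther out, and the process is repeated.

Suppose step $j$ has spatial scale proportional to $2^j$ and acts at outcomes of size $2^{\kappa j}$. Its contribution to the $q$th moment is proportional to $2^{j\{\kappa(q-1)-\alpha\}}$. Its contribution to the information is proportional to $2^{j(d+\alpha-\kappa)}$. Both are summable for some $\kappa$ exactly when $q<q_*$.

*Remark 3.* Several ingredients of the lower bound are established devices. Random-sign perturbations of two nuisance functions follow [13], and their localization follows [6]. Changing a mean through a small remote mass is the standard argument for heavy-tailed mean estimation [14]. Conditioning on a design in which few observations share a perturbation appears in [15]. Our contribution is the cascade, including the exact recursion in Lemma 2. It allows the number of scales to grow with $n$ without loss in the constants.

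## 4. A Numerical Illustration

Take $d=1$, $\gamma=2$ and $\alpha=1/4$. The oracle exponent is $0.4$ and $q_*=1.2$. The table gives the exact exponent of $1/n$ in $\mathcal R_n$, rounded to three decimals.

| Baseline | $q=1$ | $q=1.2$ | $q=4/3$ | $q=1.5$ | $q=1.8$ | $q=2$ |
|---|---|---|---|---|---|---|
| only bounded | 0.308 | 0.308 | 0.308 | 0.308 | 0.308 | 0.308 |
| $\beta=0.05$ | 0.308 | 0.308 | 0.324 | 0.333 | 0.340 | 0.343 |
| known | 0.308 | 0.308 | 0.333 | 0.357 | 0.386 | 0.400 |

With bounded variance, $\beta=0.15$ already gives the oracle rate. With only a bounded moment of order $1.8$, exact knowledge of the baseline does not.

## 5. Discussion

Conditional independence makes a bounded score valid when the propensity score is known. A smooth baseline protects a linear score against errors in the propensity score. Theorems 1 and 2 determine how far these two protections can be combined. In Cases I and II, a fixed bounded score is rate optimal and needs no model for the baseline. In Case IV, the optimal rate is attained with a truncation level that grows polynomially in $n$.

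The lower bound uses the freedom of the error law to be asymmetric and to vary irregularly with $x$. It need not hold under symmetry, as assumed in [9], or under a common error distribution. Our tuning also requires the smoothness indices and $q$. We leave open adaptation to these quantities, general unknown designs for $d\ge3$, and the exact logarithm when $q=q_*$ and $\alpha$ is an integer below $\alpha_*$.

## Appendix A. Derivation and Proofs

### A.1. Basic properties of the rate

Recall that $h=r_n^{1/\gamma}$, so $h^dr_n^2=r_n^A$.

**Property 1.**

*(i) For large $n$, $r_n\ge n^{-1/A}$, and hence $nh^d\to\infty$. If $\alpha<\alpha_*$, then $\alpha/d<e_0<1/A$.*

*(ii) In Case IV, $e_0<\min(e_1,e_2)\le1/A$, and the last inequality is strict if $q<2$. The unrounded values in Step 2 satisfy $M\to\infty$ and*

$$
n^2h^d\ell^dr_n^2=M^{2-q}. \tag{4}
$$

*(iii) Replacing $\alpha$ and $\beta$ by their minima with $\alpha_*$ leaves $r_n$ unchanged.*

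*Proof.* The inequality $\alpha<\alpha_*$ means $A<d/\alpha$, which gives the bounds on $e_0$.

Case IV corresponds to $0\le\zeta<d/\alpha$. Both $e_1$ and $e_2$ decrease strictly in $\zeta$ and equal $e_0$ at $\zeta=d/\alpha$. Also $e_1=1/A$ at $\zeta=0$. This proves (i) and the inequalities in (ii). It also gives $n^{-\alpha/d}/r_n\to\infty$, so $M\to\infty$.

Since $d-\zeta\alpha>0$,

$$
n^2h^d\ell^dr_n^2M^{q-2}=n^2r_n^{A+\zeta}\ell^{d-\zeta\alpha}
=\min\big\{n^{1+\zeta\alpha/d}r_n^{A+\zeta},\ n^2r_n^{A+(d+\zeta\beta)/(\alpha+\beta)}\big\}.
$$

The two entries increase in $r_n$ and equal one at $n^{-e_1}$ and $n^{-e_2}$, respectively. This proves (4).

If $\beta\ge\alpha_*$ in Case IV, then (i) gives $\ell=n^{-1/d}$. The first entry is then the minimum, so $r_n=n^{-e_1}$, which does not involve $\beta$. The other cases of (iii) are immediate. ∎

### A.2. The lower bound

Fix exponents $0<a<\kappa$. Given $r\in(0,1]$, an integer $L\ge0$ and positive numbers $\Delta,\ell_0,\delta_0$, define, for this subsection,

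$$
h=r^{1/\gamma},\qquad \ell_j=2^j\ell_0,\qquad \delta_j=2^{aj}\delta_0,\qquad M_j=2^{\kappa j},\qquad \sigma_j^2=\frac{\Delta\delta_j}{M_j}.
$$

The $\sigma_j$ decrease geometrically. We impose the following conditions, with a small $c>0$ to be chosen.

- **L0.** $\Delta\le cr$, $\ell_L\le h$ and $n\ell_L^d\le c$.
- **L1.** Either $\sum_{j=0}^L\delta_j\ell_j^{-\alpha}\le c$, or $\alpha$ is not an integer and $\max_{j\le L}\delta_j\ell_j^{-\alpha}\le c$.
- **L2.** $\Delta\sum_{j=0}^LM_j^{q-1}/\delta_j\le c$.
- **L3.** $n^2h^d\sum_{j=0}^L\ell_j^d\sigma_j^2\le c$.
- **L4.** Either (a) $nh^d\sigma_L^2\le c$, or (b) $\beta<\infty$ and $\Delta\le c\,\delta_L\ell_L^\beta$.

We fix one alternative of L4 that holds. Until the end of Lemma 4, constants $C$ depend only on $(d,\alpha,\beta,\gamma,q,a,\kappa)$, and not on $c$, $L$ or $n$. The conditions imply $\sum_{j\le L+1}\delta_j\le Cc$ and $\Delta/\delta_j\le c$.

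**Spatial perturbations.** Let $\theta(x)=\Delta\chi\{(x-x_0)/h\}$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi(0)=1$, and $\chi$ is supported in $[-1/2,1/2]^d$. If $\gamma=\infty$, take $\theta\equiv\Delta$. The support $\mathcal S$ of $\theta$ in $[0,1]^d$ has volume at most $h^d$.

Choose a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\phi(x-k)^2=1$. Write $\phi_{jk}(x)=\phi(x/\ell_j-k)$. For signs $\lambda_{jk},\lambda'_{jk}\in\{\pm1\}$, where $0\le j\le L$, put

$$
u_j=\delta_j\sum_k\lambda_{jk}\phi_{jk},\qquad w_j=\sum_k\lambda'_{jk}\phi_{jk},\qquad U_i=\sum_{j=i}^Lu_j,\qquad U_{L+1}=0.
$$

We use two priors. Under both, the pairs $(\lambda_{jk},\lambda'_{jk})$ are independent and each sign is uniform. Under prior 0, the two signs in each pair are equal. Under prior 1, they are independent. Thus $u_j$ and $w_j$ have mean zero, and at every $x$,

$$
E_0u_j^2=\delta_j^2,\qquad E_0u_jw_j=\delta_j,\qquad E_1u_jw_j=0. \tag{5}
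$$

**Outcome perturbations.** Let $\varphi$ be the centered logistic density with standard deviation $1/4$. For $1\le j\le L+1$, and a large constant $K$, define

$$
\varphi_j(y)=\frac{\varphi(y-M_j)+\varphi(y+M_j)}2,\qquad
v_j(y)=\frac{\varphi(y-M_j)-\varphi(y+M_j)}{2M_j},\qquad
m_j=\frac{K\Delta}{\delta_jM_j}.
$$

By L2, $\sum_jm_j\le\sum_jm_jM_j^q\le CKc$. For $c$ small relative to $1/K$,

$$
f=\Big(1-\sum_{j=1}^{L+1}m_j\Big)\varphi+\sum_{j=1}^{L+1}m_j\varphi_j
$$

is therefore a symmetric density. Suppressing $x$, let

$$
f_\theta(y)=\frac{f(y-\theta)+f(y+\theta)}2,\qquad v_0(y)=\frac{f(y-\theta)-f(y+\theta)}{2\theta},
$$

with $v_0=-f'$ where $\theta=0$. Then $f(y-t\theta)=f_\theta(y)+t\theta v_0(y)$ for $t=\pm1$. Each $v_j$ satisfies $\int v_j=0$ and $\int yv_j=1$. Under L4(b) only, we now reset $v_{L+1}=0$.

Finally, for $0\le j\le L$, put

$$
\eta_j=\frac{\theta}{\delta_j}(1-U_{j+1}^2)(v_j-v_{j+1}).
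$$

This function involves only signs at levels above $j$.

**The two families.** For $0\le i\le L+1$, define

$$
F_i=f_\theta+\sum_{j=i}^L\{\theta u_j(v_0-v_j)+w_j\eta_j\},\qquad G_i=f+\sum_{j=i}^Lw_j\eta_j,
$$

$$
P_i(t,y)=\tfrac12\big[(1+tU_i)F_i(y)+t\theta(1-U_i^2)\{v_0(y)-v_i(y)\}\big],
$$

$$
Q_i(t,y)=\tfrac12(1+tU_i)\,G_i(y-t\theta).
$$

The conditional density of $(T,Y)$ given $X$ will be $P_0=\frac12(1+tU_0)F_0$ under prior 0, and $Q_0$ under prior 1.

**Envelopes.** The bound $|\varphi'|+|\varphi''|\le C\varphi$ is inherited by every location mixture of $\varphi$. Put $\bar v_0=f$ and $\bar v_j=\varphi_j/M_j$ for $j\ge1$. Then, for $|z|\le1$,

$$
f(y+z)\le Cf(y),\qquad |v_j(y+z)|+|v_j'(y+z)|\le C\bar v_j(y). \tag{6}
$$

Use the norm $\|g\|^2=\sum_t\int g(t,y)^2/\{f(y)/2\}\,dy$. For several observations, use the corresponding product norm. Since $\sum_jm_j\varphi_j\le f$ and $\Delta/\delta_0\le c$,

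$$
\sum_{j=0}^{L+1}\frac{\Delta}{\delta_j}\bar v_j\le(c+K^{-1})f,\qquad \Delta\|\bar v_j\|\le C\sigma_j. \tag{7}
$$

For $j\ge1$, the second bound follows from $\int\bar v_j^2/f\le1/(m_jM_j^2)$. For $j=0$, it follows from $\Delta\le\delta_0$.

We prove four lemmas before turning to Theorem 1.

**Lemma 1.** *If $K$ is large enough and then $c$ is small enough, $P_0$ and $Q_0$ define laws in $\mathcal P$ for all values of the signs. Their treatment effects are $0$ and $2\theta$. Moreover, $F_0$ and $G_0$ lie between $f/2$ and $3f/2$.*

*Proof.* The derivatives of $u_j$ of order $k$ are $O(\delta_j\ell_j^{-k})$. Under the first alternative of L1, the $\alpha$-Hölder norm of $U_0$ is therefore at most $Cc$.

Under the second alternative, take $k=\lfloor\alpha\rfloor$. Derivatives of $U_0$ up to order $k$ are bounded by $Cc$, by summing a geometric series. The increment of a $k$th derivative over a distance $z$ is at most

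$$
Cc\sum_j\ell_j^{\alpha-k}\min(1,z/\ell_j)\le Cc\,z^{\alpha-k}.
$$

Thus $p=(1+U_0)/2$ satisfies C2. Also $|U_i|\le1/2$ for all $i$. By L0, $2\theta$ satisfies C4.

By (6) and (7), $|F_0-f|+|G_0-f|\le C(c+K^{-1})f$, with $C$ independent of $K$. Choose $K$ and then $c$ so that the right side is at most $f/4$. Both functions integrate to one, so they are densities with the stated bounds.

They also have the same mean $b_0(x)$. It is zero under L4(a) and equals $\theta w_L/\delta_L$ under L4(b). In the latter case, $\ell_L\le h$ bounds its $\beta$-Hölder norm by $C\Delta/(\delta_L\ell_L^\beta)\le Cc$. Hence C3 holds.

Under $P_0$, $Y$ is independent of $T$ given $X$. Under $Q_0$, the same is true of $Y-T\theta$. Finally, $\int|y|^qf\le1/4+CKc$. By Minkowski's inequality, the conditional $q$th error moment is at most

$$
\tfrac32\big\{(1/4+CKc)^{1/q}+Cc\big\}^q\le1
$$

for small $c$. This proves C5. ∎

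**Lemma 2.** *For $i\le L$, averaging over the signs at level $i$ sends $P_i$ to $P_{i+1}$ under prior 0, and $Q_i$ to $Q_{i+1}$ under prior 1. For all signs and $0\le i\le L+1$,*

$$
\|P_i\|+\|Q_i\|\le C,\qquad \|Q_i-P_i\|\le C\sigma_i.
$$

*Under L4(b), $Q_{L+1}=P_{L+1}$.*

*Proof.* We have $F_i=F_{i+1}+\theta u_i(v_0-v_i)+w_i\eta_i$, and neither $F_{i+1}$ nor $\eta_i$ involves level $i$. By (5), the average of $2P_i$ is

$$
(1+tU_{i+1})F_{i+1}+t\theta\delta_i^2(v_0-v_i)+t\delta_i\eta_i+t\theta(1-U_{i+1}^2-\delta_i^2)(v_0-v_i).
$$

The terms in $\delta_i^2$ cancel, and substituting $\eta_i$ gives $2P_{i+1}$. The assertion for $Q_i$ follows from $E_1u_iw_i=0$. In particular, $P_i$ and $Q_i$ are averages of densities bounded by $Cf$, so their norms are bounded.

The identity $(1+tU_i)(t-U_i)=t(1-U_i^2)$ gives

$$
2(Q_i-P_i)=t\theta(1-U_i^2)v_i+(1+tU_i)\sum_{j=i}^L\big[\theta u_jv_j+w_j\{\eta_j(y-t\theta)-\eta_j(y)\}\big].
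$$

By (6) and (7), its norm is at most

$$
C\sigma_i+C\sum_{j=i}^L(\delta_j+\Delta/\delta_j)\sigma_j\le C\sigma_i.
$$

For $i=L+1$, the expression reduces to $t\theta v_{L+1}$, which vanishes under L4(b). ∎

**Lemma 3.** *Fix $x_1,\dots,x_m$ and $0\le i\le L+1$. Suppose that at each level below $i$, no two of these points involve a common pair of signs. Then*

$$
\Big\|E_0\bigotimes_{s=1}^mP_0(\cdot\mid x_s)-E_1\bigotimes_{s=1}^mQ_0(\cdot\mid x_s)\Big\|\le C^m\sigma_i.
$$

*Proof.* Given the signs at levels $i$ and above, the factors are independent. By Lemma 2, the difference equals

$$
E_0\Big(\bigotimes_sP_i-\bigotimes_sQ_i\Big)+(E_0-E_1)\bigotimes_sQ_i.
$$

Replacing one factor at a time bounds the first term by $mC^m\sigma_i$.

For the second term, change the prior one pair at a time. Fix a pair $(j,k)$ with $j\ge i$. Let $\partial$ and $\partial'$ denote the difference between the values at $+1$ and $-1$ of $\lambda_{jk}$ and of $\lambda'_{jk}$, respectively. For any function $\Phi$ of this pair, $(E_0-E_1)\Phi=\partial\partial'\Phi/4$.

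Since $|\partial U_l|\le2\delta_j$ for every $l$, (6) and (7) give $|\partial G_i|\le C\delta_jf$. Also $\partial'G_i=2\phi_{jk}\eta_j$, which does not involve $\lambda_{jk}$. Hence, uniformly in $x$ and the signs,

$$
\|\partial Q_i\|\le C\delta_j,\qquad \|\partial'Q_i\|\le C\sigma_j/\delta_j,\qquad \|\partial\partial'Q_i\|\le C\sigma_j.
$$

The product rule for differences writes $\partial\partial'\bigotimes_sQ_i$ as a sum of $m^2$ tensor products. In each, either one factor carries both differences or two factors carry one each. The norm of the sum is thus at most $m^2C^m\sigma_j$.

At most $2^dm$ pairs matter at each level, and $\sum_{j\ge i}\sigma_j\le C\sigma_i$. Absorbing powers of $m$ into $C^m$ completes the proof. ∎

**Lemma 4.** *There is $c>0$ such that L0–L4 imply $\mathcal R_n\ge\Delta/2$. Under L4(a), the bound also holds when C3 is replaced by $\mu=0$.*

*Proof.* Let $H^2=\int(\sqrt{d\bar P}-\sqrt{d\bar Q})^2$, where $\bar P$ and $\bar Q$ are the two mixture laws of the sample. The design has the same law under both, so we condition on it.

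Join two design points if their sup-norm distance is less than $2\ell_L$, and call the connected components clusters. Different clusters involve disjoint pairs of signs, so both conditional mixtures factor over clusters. Thus $H^2$ is at most the expected sum of the squared Hellinger distances for the clusters.

A cluster that misses $\mathcal S$ contributes zero. At its points, $P_0=Q_0=\frac12(1+tU_0)f$, and the signs $\lambda$ have the same law under both priors.

For the remaining clusters, note that $P_0\ge\frac14(f/2)$. The squared Hellinger distance for a cluster of size $m$ is therefore at most $4^m$ times the squared norm in Lemma 3.

For singletons, take $i=L+1$. Their total expected contribution is at most $Cnh^d\sigma_L^2\le Cc$ under L4(a). It is zero under L4(b), by Lemma 2.

For a cluster of size $m\ge2$, let its index be the smallest $i\in\{0,\dots,L\}$ such that two of its points are less than $2\ell_i$ apart. Lemma 3 applies with this $i$, so the cluster contributes at most $C^m\sigma_i^2$.

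If such a cluster meets $\mathcal S$, it has a spanning tree with a marked vertex in $\mathcal S$, a marked edge shorter than $2\ell_i$, and all edges shorter than $2\ell_L$. By Cayley's formula, there are at most $m^m$ marked trees on $m$ given observations. Integrating outward from the marked vertex bounds the expected number of these clusters by

$$
\binom nm m^m\,h^d(4\ell_i)^d(4\ell_L)^{d(m-2)}\le e^m\,n^2h^d(4\ell_i)^d(4^dc)^{m-2}.
$$

For small $c$, the sum over $m$ converges after multiplication by $C^m$. By L3,

$$
H^2\le Cc+Cn^2h^d\sum_{i=0}^L\ell_i^d\sigma_i^2\le Cc.
$$

Choose $c$ so that $H\le1/4$. The total variation distance is at most $H$. Every estimator therefore satisfies

$$
\tfrac12\big\{E_{\bar P}|\hat\tau|+E_{\bar Q}|\hat\tau-2\Delta|\big\}\ge\Delta\int\min(d\bar P,d\bar Q)\ge\Delta(1-H)\ge\Delta/2.
$$

For the last assertion, note that $\mu=0$ already holds under $P_0$. In $Q_0$, replace $G_0$ by $G_0-\theta U_0v_{L+1}$. The baseline becomes $-\theta U_0$, so that $\mu=0$. The change in $G_0$ is at most $C\delta_{L+1}f\le Ccf$, and the density and moment bounds of Lemma 1 remain valid.

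For fixed signs, the squared Hellinger distance between the old and new sample laws is at most $Cnh^d\sigma_L^2\le Cc$, by (7). Convexity gives the same bound for their mixtures. For small $c$, the triangle inequality gives $H\le1/2$, which suffices. ∎

*Proof of Theorem 1.* Take $r=r_n$ and $\Delta=\epsilon r$. In Cases II–IV, we first fix $(a,\kappa)$ and the resulting $c$, then a small $c'>0$, and finally a small $\epsilon>0$. Constants $C'$ may depend on $c$ and $c'$, but not on $\epsilon$ or $n$.

Two observations are used repeatedly. The requirement $\ell_L\le h$ follows from $n\ell_L^d\le c$ and $nh^d\to\infty$. If $n\ell_L^d\ge2^{-d}c$, then the left side of L4(a) is at most $C'$ times the left side of L3.

*Case I.* Take $p=1/2$, $b_0=0$ and error density $\varphi$, and compare the effects $0$ and $2\theta$. Both laws have $\mu=0$. The squared Hellinger distance between the sample laws is at most $Cnh^d\Delta^2=C\epsilon^2$. The testing inequality in Lemma 4 gives the result.

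*Case II.* Here $(d+\alpha)(q-1)<\alpha$. We can therefore choose $0<a<\alpha$ and $\kappa>d+a$ with $\kappa(q-1)<a$. Put $\ell_0=r^{1/\alpha}$ and $\delta_0=c'r$. Let $L$ be the largest integer with $n\ell_L^d\le c$. It is nonnegative for large $n$, because $e_0>\alpha/d$.

The terms in L1, L2 and L3 all decrease geometrically. The sum in L1 is at most $Cc'$. The left sides of L2 and L3 are at most $C'\epsilon$ and $C'\epsilon n^2r^{A+d/\alpha}=C'\epsilon$. Thus L0–L3 and L4(a) hold.

*Case III.* Take $a=\alpha$ and $\kappa=d+\alpha$, so that the terms in each of L1, L2 and L3 do not depend on $j$. Put $\Lambda=\log n$ and $\delta_0=c'\Lambda r$. Choose $L$ as in Case II, so that $1\le L+1\le C\Lambda$.

If $\alpha$ is not an integer, take $\ell_0=(\Lambda r)^{1/\alpha}$. The second alternative of L1 holds. The left side of L2 is at most $C'\epsilon$, and that of L3 is at most

$$
C'\epsilon\,n^2r^{A+d/\alpha}\Lambda^{2+d/\alpha}=C'\epsilon.
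$$

If $\alpha$ is an integer, use instead $r=(n^2\Lambda^{2+2d/\alpha})^{-1/(A+d/\alpha)}$ and $\ell_0=(\Lambda^2r)^{1/\alpha}$. The first alternative of L1 holds, and the same calculation gives L2 and L3. In both situations, L0 and L4(a) follow.

*Case IV.* Here $(d+\alpha)(q-1)>\alpha$. Choose $a>\alpha$ and $\kappa$ with $a/(q-1)<\kappa<d+a$. Let $(\ell,M)$ be as in Property 1(ii). Choose $L$ with $M_L\le M<M_{L+1}$, and set $\ell_L=c^{1/d}\ell$ and $\delta_L=c'\ell^\alpha$.

The terms in L1, L2 and L3 now increase geometrically, so each sum is bounded by a multiple of its last term. Condition L1 holds for small $c'$. Since $\ell^\alpha=rM^{q-1}$, the left side of L2 is at most $C'\epsilon$. By (4), the left side of L3 is at most

$$
C'\epsilon\,n^2h^d\ell^dr^2M^{q-2}=C'\epsilon.
$$

Condition L0 holds by construction. If $\ell=n^{-1/d}$, then L4(a) holds. Otherwise $\beta<\infty$ and $r=\ell^{\alpha+\beta}$, so L4(b) holds.

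Lemma 4 now gives the stated bounds. For $\beta=\infty$, only L4(a) was used, which proves the assertion about $\mu$. ∎

### A.3. The upper bound

We return to the notation of Section 2.3. Lowering a Hölder index increases the norm by at most a constant factor, so we may assume $\alpha,\beta\le\alpha_*$. Under C1′, the hypothesis of Theorem 2 then gives $\alpha,\beta\le1$. Under C1, write $\pi=1$.

Let $\vartheta^*$ be the coefficient vector of the Taylor polynomial of $\tau_0$, and put $D_\vartheta=\tau_0-B^\top\vartheta$. On $\mathcal X_h$,

$$
|D_{\vartheta^*}|\le Cr_n,\qquad |B|+|B_j|\le C,\qquad |B_j-B|\le C\ell_j/h.
$$

The kernel $\Pi_j(x,x')$ is bounded by $C\ell_j^{-d}$, and it vanishes unless $x$ and $x'$ share a cell. Choose $M^\circ$ so that $M^\circ\ge3+|D_\vartheta|$ on $\mathcal X_h$ for all $\vartheta\in\Theta$ and all admissible $\tau_0$. Put $\bar\ell=\ell_{J-1}$ and $W=1+|\varepsilon|$, so that $|V|\le W$.

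If $J=1$ or $q=q_*$, then

$$
\sum_{j<J}\ell_j^\alpha\,W\mathbf 1(W>M_j)\le C\ell^\alpha M^{1-q}W^q, \tag{8}
$$

$$
\sum_{j<J}\ell_j^{-d/2}\min(W,M_j)\le C\ell^{-d/2}M^{1-q/2}W^{q/2}. \tag{9}
$$

For $J=1$, these are immediate. For $q=q_*$, neither $\ell_j^\alpha M_j^{1-q}$ nor $\ell_j^{-d}M_j^{2-q}$ depends on $j$. The inequalities then reduce to the geometric sums

$$
\sum_{M_j<W}M_j^{q-1}\le CW^{q-1},\qquad \sum_jM_j^{q/2-1}\min(W,M_j)\le CW^{q/2}.
$$

In the next two lemmas, assume that $J=1$ or $q=q_*$, that $M\ge M^\circ$ and $n\bar\ell^d\le1$, and that $\bar\ell/h$ is sufficiently small.

**Lemma 5.** *Let $\mathcal B=r_n+\bar\ell^{\alpha+\beta}+J^{-1}\ell^\alpha M^{1-q}$. Then $|ES(\vartheta^*)|\le C\mathcal B$, and for all $\vartheta\in\Theta$,*

$$
|\vartheta-\vartheta^*|\le C\{|ES(\vartheta)|+\mathcal B\}.
$$

*Proof.* Define

$$
\xi_j=u\,\Pi_j\pi-\Pi_j(u\pi),\qquad g_j(x)=E\{\psi_{M_j}(V+TD_\vartheta/2)\mid X=x\},
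$$

$$
a_j(x)=\int_{-1/2}^{1/2}E\{\psi_{M_j}'(V+sD_\vartheta)\mid X=x\}\,ds.
$$

Markov's inequality gives $P(|V|\le3\mid X)\ge1/2$, so $1/2\le a_j\le1$. Write $T-u(X')=\{T-u(X)\}+\{u(X)-u(X')\}$ and apply (2). This yields

$$
ES_j(\vartheta)=h^{-d}\int_{\mathcal X_h}B_j\big\{2p(1-p)\,a_j\,(\Pi_j\pi)\,D_\vartheta+\xi_jg_j\big\}\pi\,dx. \tag{10}
$$

In either design setting, $1/2\le\Pi_j\pi\le2$. By orthonormality of $B$, the first term in (10) is

$$
\Gamma_j(\vartheta)(\vartheta^*-\vartheta)+O\{r_n+(\ell_j/h)|\vartheta-\vartheta^*|\},
$$

where $\Gamma_j(\vartheta)$ is symmetric, with eigenvalues bounded below by a positive constant.

For the second term, we claim that $|\xi_j|\le C\ell_j^\alpha$. We also claim that on each cell, $\xi_j\pi$ is orthogonal to $B_j$ times a Taylor polynomial of $b_0$. Under C1, both claims follow from $\xi_j=u-\Pi_ju$ and the choice of degree. Under C1′, we have

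$$
\xi_j(x)=\int\Pi_j(x,x')\{u(x)-u(x')\}\pi(x')\,dx'.
$$

This gives the size bound, and antisymmetry shows that $\xi_j\pi$ integrates to zero on each cell. Both $B_j$ and the Taylor polynomial are constant there, so the claims hold. Consequently,

$$
\Big|h^{-d}\int_{\mathcal X_h}B_j\xi_jb_0\pi\,dx\Big|\le C\ell_j^{\alpha+\beta}. \tag{11}
$$

Since $E(V\mid X)=b_0$,

$$
|g_j-b_0|\le|D_\vartheta|/2+E\{W\mathbf 1(W>M_j)\mid X\}.
$$

Average (10) over $j$ and use (8). With $\Gamma=J^{-1}\sum_j\Gamma_j$, we obtain

$$
|ES(\vartheta)-\Gamma(\vartheta)(\vartheta^*-\vartheta)|\le C\mathcal B+C(\bar\ell/h+\bar\ell^\alpha)|\vartheta-\vartheta^*|.
$$

The last coefficient is small because $h\le1$ and $\bar\ell/h$ is small. Both assertions follow. ∎

**Lemma 6.** *We have*

$$
E\sup_{\vartheta\in\Theta}|S(\vartheta)-ES(\vartheta)|^2\le\frac{CM^{2-q}}{J^2n^2h^d\ell^d}.
$$

*Proof.* Fix $\vartheta$ and a partial derivative $\partial^\nu$ in $\vartheta$ of order at most $\dim\Theta$, including order zero. Then $Jh^d\partial^\nu S(\vartheta)$ is a two-sample U-statistic. Its kernel $\mathcal K$ satisfies

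$$
|\mathcal K(Z,Z')|\le C\sum_j|\Pi_j(X,X')|\min(W,M_j),
$$

because the derivatives of $\psi_{M_j}$ of each positive order are uniformly bounded. Minkowski's inequality in $X'$, followed by (9), gives

$$
E|\mathcal K|^2\le CE\Big[\mathbf 1(X\in\mathcal X_h)\Big\{\sum_j\ell_j^{-d/2}\min(W,M_j)\Big\}^2\Big]\le Ch^d\ell^{-d}M^{2-q}.
$$

The kernel vanishes unless $X$ and $X'$ share a cell of side $\bar\ell$. By the Cauchy–Schwarz inequality, both $E|E(\mathcal K\mid Z)|^2$ and $E|E(\mathcal K\mid Z')|^2$ are at most $2\bar\ell^dE|\mathcal K|^2\le2n^{-1}E|\mathcal K|^2$. The Hoeffding decomposition therefore bounds the variance of the U-statistic by $Cn^{-2}E|\mathcal K|^2$.

Finally, Sobolev's inequality on the fixed ball $\Theta$ gives

$$
\sup_\Theta|S-ES|^2\le C\sum_{|\nu|\le\dim\Theta}\int_\Theta|\partial^\nu(S-ES)|^2\,d\vartheta.
$$

Taking expectations proves the lemma. ∎

*Proof of Theorem 2.* Write $\bar S(\vartheta)=ES(\vartheta)$. By the definition of $\hat\vartheta$,

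$$
|\bar S(\hat\vartheta)|\le|\bar S(\vartheta^*)|+2\sup_\Theta|S-\bar S|.
$$

Lemmas 5 and 6 then give

$$
E|\hat\tau(x_0)-\tau_0(x_0)|\le C\Big\{r_n+\bar\ell^{\alpha+\beta}+\frac{\ell^\alpha M^{1-q}}J+\frac{M^{1-q/2}}{Jn\sqrt{h^d\ell^d}}\Big\}. \tag{12}
$$

It remains to check the tuning. Rounding $\ell$ affects only constants. Also, $n\bar\ell^d\le1$ implies $\bar\ell/h\to0$, by Property 1(i).

In Case I, $\ell^\alpha=n^{-\alpha/d}\le r_n$ and $n^2h^d\ell^d=r_n^{-2}$.

In Case II, $\ell^\alpha=r_n$, $n\ell^d\to0$, and again $n^2h^d\ell^d=r_n^{-2}$.

In Case III, $\ell^\alpha/J=r_n$ and $J^2n^2h^d\ell^d\asymp r_n^{-2}$. Both $n\ell^d$ and $\ell^{\alpha+\beta}/r_n=J\ell^\beta$ tend to zero polynomially, while $\bar\ell\le n^{\epsilon_0}\ell$. For small $\epsilon_0$ and large $n$, we therefore have $n\bar\ell^d\le1$ and $\bar\ell^{\alpha+\beta}\le r_n$.

In Case IV, $n\ell^d\le1$, $\ell^{\alpha+\beta}\le r_n$ and $\ell^\alpha M^{1-q}=r_n$. Property 1(ii) gives $M\ge M^\circ$ for large $n$, and (4) shows that the last term of (12) is $r_n$.

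In every case, (12) is $O(r_n)$. ∎

*Proof of Corollary 1.* For $q<2$, part (a) follows from the two theorems and Property 1. For $q=2$ and $\alpha<\alpha_*$, we have $e_1=1/A$ and $e_2=2/\{A+d/(\alpha+\beta)\}$. The latter is at least $1/A$ exactly when $\alpha+\beta\ge\alpha_*$.

For part (b), put $r=n^{-e_0}$. The upper bound used the smoothness of $b_0$ only in (11), whose left side is at most $C\ell_j^\alpha$ for any $|b_0|\le1$. Running the estimator with $r$ in place of $r_n$ and the tuning of Case II gives $\mathcal R_n^0\le Cr$ for every $q$.

For the lower bound, Lemmas 1–4 remain valid for bounded baselines when L4(b) is read with $\beta=0$. Take any $0<a<\kappa$, and set $L=0$, $\ell_0=r^{1/\alpha}$, $\delta_0=cr$ and $\Delta=\epsilon r$. For small $\epsilon$ and large $n$, L0–L3 and L4(b) hold, since $n\ell_0^d\to0$ and $n^2r^{A+d/\alpha}=1$. Hence $\mathcal R_n^0\ge\epsilon r/2$. The statements about $\mathcal R_n/\mathcal R_n^0$ follow from Theorems 1 and 2 and Property 1(ii). ∎
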